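# Steiner Tree Approximation via Local Search on Walks: A Short Proof of the ln(4) + ε Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Steiner tree* problem asks for a cheapest tree connecting given terminals in an undirected graph with nonnegative edge costs. Byrka, Grandoni, Rothvoß and Sanità proved that, for every constant $\varepsilon>0$, it can be approximated within $\ln(4)+\varepsilon$ in deterministic polynomial time. Their proof rounds a linear program. Traub and Zenklusen later gave a simpler proof based on local search.

We simplify the local search proof further. Our algorithm keeps a list of short walks whose ends form a spanning tree on the terminals. It replaces a constant number of walks at a time, as long as this noticeably lowers a harmonic potential. The analysis consists of one determinant expansion and one random experiment on an optimal tree. It is self-contained, and needs no linear program, no witness sets, and no appeal to the Borchers–Du theorem on $k$-restricted Steiner trees.

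Key Words and Phrases: Steiner tree, approximation algorithms, non-oblivious local search

## 1. INTRODUCTION

An instance of the *Steiner tree* problem consists of a connected undirected graph $G=(V,E)$ on $n$ vertices, edge costs $c:E\to\mathbb{Q}_{\ge 0}$, and a set $R\subseteq V$ of *terminals*. A Steiner tree is a tree in $G$ that contains every terminal, and we look for one of minimum cost. This minimum is denoted by $opt$. Approximating it within a factor below $96/95$ is **NP**-hard [Chlebík and Chlebíková 2008].

A minimum spanning tree on the terminals, with respect to shortest-path distances, costs at most $2\,opt$. Zelikovsky [1993] lowered the factor to $11/6$, and a line of greedy algorithms reached $1.55$ [Robins and Zelikovsky 2005]. These algorithms assemble a solution from *$k$-components*, that is, trees on at most $k$ terminals. A theorem of Borchers and Du [1997] guarantees that such *$k$-restricted* solutions are nearly optimal for large $k$.

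Byrka, Grandoni, Rothvoß and Sanità [2013] obtained the factor $\ln(4)+\varepsilon$. They repeatedly solve a linear program over $k$-components and contract a component sampled from its solution. The analysis follows a random *witness tree* of the optimum, and a separate argument derandomizes the algorithm. Goemans, Olver, Rothvoß and Zenklusen [2012] replaced the sampling by a deterministic rounding, analyzed with a harmonic potential. Traub and Zenklusen [2022] showed that local search on this potential reaches the same factor without any linear program. To our knowledge, theirs is the simplest proof of the bound so far.

### 1.1 Our Results and Techniques

We give a shorter proof of the main theorem of Byrka et al.

**THEOREM 1.** [Byrka et al. 2013] *Fix $\varepsilon>0$. A Steiner tree of cost at most $(\ln(4)+\varepsilon)\,opt$ can be computed in deterministic polynomial time.*

We describe a solution by $|R|-1$ walks whose pairs of ends form a spanning tree on $R$. An edge $e$ used by $q$ of the walks contributes $c(e)(1+\frac12+\dots+\frac1q)$ to a potential $\Phi$. The algorithm swaps a few short walks for others until no swap lowers $\Phi$ noticeably.

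Two statements yield the guarantee. First, if any other solution is split into small bundles of short walks, then a local optimum costs essentially no more than the total potential of those bundles (Lemma 5). Second, some solution can be split so that this total is close to $\ln(4)\,opt$ or smaller (Lemma 6).

The algorithm is a variant of the one of Traub and Zenklusen [2022]. The plan of combining a harmonic potential with an exchange between spanning trees is theirs. They maintain a Steiner solution, a spanning tree on the terminals, and a witness set for every edge of the solution, and they derive weights for the spanning tree from these sets. Each step calls for a best $k$-component, a witness tree for it, and a heaviest set of tree edges to drop. The outcome is compared with the best $k$-restricted solution. We remove the following parts of that argument.

- **Components and their bookkeeping.** We count how often each edge of the metric itself is used. The whole state is then one list of walks, whose feasibility is immediate. There are no witness sets or weights to update, and no subroutines for components, witness trees or dropped edges.
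- **The Borchers–Du theorem.** A single random experiment both routes the optimal tree and cuts it into bounded pieces. The cutting adds one term to the series that gives $\ln(4)$.

We also prove the exchange step, by a classical determinant argument. The resulting proof quotes nothing beyond elementary linear algebra. It concerns the approximation ratio only, and we make no claim about integrality gaps.

### 1.2 Related Work

The individual ideas that we use are known. The function $\Phi$ is the potential of Rosenthal [1973] for fair cost sharing in networks [Anshelevich et al. 2008]. Gupta, Lee and Li [2023] use it in a one-page analysis of local search for set cover, with the same summation as in our Lemma 5. Lemma 4 is the graphic case of an exchange theorem of Greene and Magnanti [1975]. In Lemma 6, the random choice of children comes from Byrka et al. [2013], and cutting a binary tree at equally spaced levels comes from Borchers and Du [1997].

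Two recent preprints go below $\ln(4)$, and therefore also imply Theorem 1, by longer arguments. Hajiaghayi and Hajiaghayi [2026] obtain $\ln(4)-3\cdot10^{-6}$ by adding discount terms to the harmonic potential. They too view the terminal tree as a set of routed *links*, with each link routed inside its own copy of a component. Li, Zeng, Zhang and Zhang [2026] obtain $1.288$, and give a simpler analysis for $1+1/e+\varepsilon$. They reduce to instances whose terminal spanning tree has edges of comparable cost, round a set partitioning LP at random, and then derandomize.

### 1.3 Organization

Section 2 fixes notation and puts an optimal tree in binary form. Section 3 describes the algorithm and bounds the cost of a local optimum. Section 4 constructs the solution used for comparison and concludes the proof of Theorem 1.

## 2. PRELIMINARIES

We assume $|R|\ge2$ and pass to the metric closure. Thus $G$ is complete, $c(u,v)$ is the distance between $u$ and $v$ in the input graph, and each vertex has a loop of cost zero. This does not change $opt$. Any edge set connecting the terminals can be turned into a Steiner tree of the input graph at no extra cost, by expanding edges into shortest paths and pruning. Let $D$ be the largest distance between two terminals, and note that $D\le opt$.

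We write $H_q=\sum_{j=1}^q 1/j$, with $H_0=0$. Since the summands decrease, all integers $a,b\ge0$ satisfy

$$H_{a+b}\le H_a+H_b, \tag{1}$$

and all integers $0\le d\le q$ with $q\ge1$ satisfy

$$H_q-H_{q-d}\ge d/q. \tag{2}$$

The following normal form is standard. The nodes of the tree carry *labels* from $V$, possibly repeated, and an edge costs the distance between the labels of its ends.

**LEMMA 2.** *There is a labeled rooted tree $B$ with $c(B)\le opt$, in which every inner node has exactly two children and the leaves are labeled bijectively by $R$.*

PROOF. Take an optimal Steiner tree whose leaves are all terminals, root it at a terminal, and label each vertex by itself. Below every terminal that has a child, hang a new leaf with the same label. While some node has more than two children, move two of them under a new child with the same label as that node. These steps preserve the cost and leave the root with two children. Finally, bypass each node with only one child by joining that child to the node's parent. By the triangle inequality, the cost does not increase. □

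## 3. LOCAL SEARCH ON WALKS

In this section we state the algorithm (Section 3.1) and compare its output with an arbitrary solution made of short walks (Section 3.2).

### 3.1 The Algorithm

A *link* is a walk in $G$ whose ends are two distinct terminals. Families of links are multisets, and unions keep multiplicities. A *routed tree* is a family of $|R|-1$ links whose pairs of ends form a spanning tree on $R$. The edges used by a routed tree clearly connect all the terminals.

For a family $L$ of links, the *load* $x_L(e)$ is the number of links of $L$ that use edge $e$. Define

$$cost(L):=\sum_{e:\,x_L(e)>0}c(e)\qquad\text{and}\qquad \Phi(L):=\sum_{e}c(e)\,H_{x_L(e)}.$$

By (1), we have $\Phi(L\cup L')\le\Phi(L)+\Phi(L')$.

Fix an integer $h\ge1$ and let $k:=2^h$. A *bundle* is a nonempty family of at most $k$ links, each with at most $k$ edges. A *swap* replaces some links of a routed tree by a bundle of equally many links, in such a way that the result is again a routed tree. The algorithm is given in Figure 1.

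> (1) Let $T$ be any spanning tree on $R$, with each of its edges regarded as a link.
>
> (2) While some swap lowers $\Phi(T)$ by more than $D/(hn)$, perform such a swap.
>
> (3) Return a Steiner tree contained in the union of the links of $T$.

*Fig. 1. A $(\ln(4)+3/h)$-approximation algorithm for Steiner tree.*

**LEMMA 3.** *For constant $h$, the algorithm runs in polynomial time.*

PROOF. Initially $\Phi(T)\le nD$, and $\Phi$ is never negative. Hence at most $hn^2$ swaps are performed (none if $D=0$). There are $n^{O(k)}$ links with at most $k$ edges, so each iteration can try all $n^{O(k^2)}$ candidate swaps. Loads are smaller than $n$, so $\Phi$ can be evaluated exactly in polynomial time. □

### 3.2 The Cost of a Local Optimum

To test local optimality, we want to swap each bundle of another solution into $T$, so that every link of $T$ is removed in exactly one of these tests. The next lemma shows that this is possible.

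**LEMMA 4.** [Greene and Magnanti 1975] *Let $T$ and $O$ be routed trees, and let $O_1,\dots,O_m$ be a partition of $O$. Then $T$ has a partition $T_1,\dots,T_m$ such that, for every $i$, $|T_i|=|O_i|$ and $(T\setminus T_i)\cup O_i$ is a routed tree.*

PROOF. Represent a link with ends $u,v$ by the vector $\mathbf 1_u+\mathbf 1_v\in\mathbb F_2^R$. Links are linearly independent exactly when their pairs of ends contain no cycle, where two equal pairs count as a cycle. So the routed trees are the bases of the $(|R|-1)$-dimensional space of vectors with an even number of ones.

Let $A$ be the invertible $O\times T$ matrix whose rows are the coordinates of the links of $O$ in the basis $T$. Write $\det A$ as a sum over the bijections from $O$ to $T$, and group these by the images $T_1,\dots,T_m$ of $O_1,\dots,O_m$. There are no signs over $\mathbb F_2$, so

$$1=\det A=\sum_{(T_1,\dots,T_m)}\ \prod_{i=1}^m\det A[O_i,T_i],$$

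where the sum ranges over the partitions of $T$ with $|T_i|=|O_i|$ for all $i$. Choose a partition whose term is nonzero. In the basis $T$, the family $O_i\cup(T\setminus T_i)$ has coordinate matrix

$$\begin{pmatrix}A[O_i,T_i]&*\\0&I\end{pmatrix}.$$

This matrix is invertible, so the family is a routed tree. □

**LEMMA 5.** *Let $T$ be the routed tree at the end of Step (2). If a routed tree $O$ is partitioned into bundles $O_1,\dots,O_m$, then*

$$cost(T)\le\sum_{i=1}^m\Phi(O_i)+\frac{opt}{h}.$$

PROOF. Take $T_1,\dots,T_m$ from Lemma 4. Replacing $T_i$ by $O_i$ is a swap, and the algorithm has stopped. Therefore

$$\Phi(T)-\frac{D}{hn}\le\Phi\big((T\setminus T_i)\cup O_i\big)\le\Phi(T\setminus T_i)+\Phi(O_i).$$

Applying (2) to every edge used by $T$, we get

$$\sum_{e:\,x_T(e)>0}c(e)\,\frac{x_{T_i}(e)}{x_T(e)}\ \le\ \Phi(T)-\Phi(T\setminus T_i)\ \le\ \Phi(O_i)+\frac{D}{hn}.$$

Sum over $i$. Since the $T_i$ partition $T$, the left-hand sides add up to $cost(T)$. Since $m<n$ and $D\le opt$, the error terms add up to at most $opt/h$. □

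## 4. ROUTING AN OPTIMAL TREE

It remains to find a good solution $O$ for Lemma 5. We create one link at each inner node of the tree $B$ from Lemma 2, and bundle together links created at nearby nodes. The random choices below belong to the analysis only.

**LEMMA 6.** *Some routed tree $O$ has a partition into bundles $O_1,\dots,O_m$ with*

$$\sum_{i=1}^m\Phi(O_i)\le\Big(\ln(4)+\frac2h\Big)\,opt.$$

PROOF. *The paths.* Every inner node of $B$ independently picks one of its two children, uniformly at random, as its *favorite*. For an inner node $v$, let $P_v$ be the leaf-to-leaf path that descends from $v$ to both of its children and then follows favorites on each side.

The path $P_v$ joins a leaf of one child subtree of $v$ to a leaf of the other. By induction on the height of $v$, the pairs of ends of the paths created in the subtree of $v$ form a spanning tree on the leaves of that subtree. At the root, this gives a spanning tree on $R$.

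*The bundles.* Independently of the favorites, choose $s\in\{0,\dots,h-1\}$ uniformly at random. Call an edge of $B$ *cut* if its lower end has depth congruent to $s$ modulo $h$. The uncut edges divide the inner nodes into connected *blocks*. A block occupies at most $h$ levels, so it has fewer than $2^h=k$ nodes.

For $v$ in a block $X$, shortcut $P_v$ by keeping only its two ends and its nodes in $X$. The labels of the remaining nodes form a link with at most $2h\le k$ edges. Hence the links created at the nodes of $X$ form a bundle $O_X$, and the bundles together form a routed tree $O$.

Let $q(e,X)$ be the number of nodes $v\in X$ with $e\in P_v$. We claim that

$$\Phi(O_X)\le\sum_{e\in B}c(e)\,H_{q(e,X)}. \tag{3}$$

Indeed, a path $P_v$ with $v\in X$ that leaves $X$ through a given edge continues along favorites to a leaf. This *tail*, including its first edge, does not depend on $v$, and different tails are edge-disjoint. So all the edges $e$ of a tail have the same value $q(e,X)$. Shortcutting replaces the tail by a single edge with this load and no greater cost. Passing to labels may then identify several edges, which cannot raise the potential, by (1). This proves (3).

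*The charge to one edge.* Fix an edge $e$ of $B$. Let $v_1$ be its upper end, and let $v_1,v_2,\dots$ be the path from $v_1$ to the root. Only the paths $P_{v_j}$ can contain $e$. Moreover, $e\in P_{v_j}$ if and only if each of $v_1,\dots,v_{j-1}$ picks its favorite in the direction of $e$. Thus

$$\Pr[e\in P_{v_j}]=2^{1-j},$$

and the paths containing $e$ are $P_{v_1},\dots,P_{v_q}$ for some $q$.

Let $r_j$ be the number of nodes among $v_1,\dots,v_j$ that lie in the block of $v_j$. As $v_j$ runs through those of $v_1,\dots,v_q$ that lie in a block $X$, the number $r_j$ takes the values $1,2,\dots,q(e,X)$. Consequently

$$\sum_X H_{q(e,X)}=\sum_{j:\,e\in P_{v_j}}\frac1{r_j}.$$

We have $r_j=j$ unless one of the $j-1$ edges between $v_1$ and $v_j$ is cut, which happens with probability at most $(j-1)/h$. In any case $1/r_j\le1$, so $E[1/r_j]\le 1/j+(j-1)/h$. The value $r_j$ depends only on $s$, while the event $e\in P_{v_j}$ depends only on the favorites. Hence

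$$E\Big[\sum_X H_{q(e,X)}\Big]\le\sum_{j\ge1}2^{1-j}\Big(\frac1j+\frac{j-1}{h}\Big)=\ln(4)+\frac2h.$$

Multiply by $c(e)$ and sum over the edges of $B$. By (3), the expectation of $\sum_X\Phi(O_X)$ is at most $(\ln(4)+2/h)\,c(B)$, and $c(B)\le opt$. Some outcome of the random choices therefore satisfies the lemma. □

PROOF OF THEOREM 1. Run the algorithm of Figure 1 with $h=\lceil3/\varepsilon\rceil$. It is deterministic, and by Lemma 3 it takes polynomial time. By Lemmas 5 and 6, the returned tree costs at most

$$cost(T)\le\Big(\ln(4)+\frac2h+\frac1h\Big)\,opt\le(\ln(4)+\varepsilon)\,opt.\qquad\square$$
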